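# Place Invariants with Unbounded Weights for the Verification of Parameterized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozga, Esparza, Iosif, Sifakis and Welzel verify parameterized component-based systems using the traps and 1-invariants of the Petri nets of all instances. We ask whether one can use *all* place invariants, whose weights may grow with the number $n$ of nodes. Is it decidable whether they imply a given WS1S safety property for every $n$?

The answer depends on symmetry. If the interactions, broadcasts included, are closed under rotation of the ring, then the place invariants are spanned by local and periodic ones, and the question is decidable. If a single edge of the ring is distinguished, it is undecidable, already for deadlock freedom and interactions between neighbours. For rings and pipelines without symmetry we find a threshold. One sound, terminating algorithm proves every WS1S property that follows from integer place invariants with weights $o(n)$, but no sound procedure does so for weights below $n$. On binary trees, with WS2S properties, the weights $-1,0,1$ already make this impossible.

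## 1 Introduction

A parameterized system describes one concurrent system for each number $n$ of nodes, and it is safe if no instance can reach a bad state. Safety is undecidable even for finite-state nodes [1], so verification methods look for an inductive invariant that excludes the bad states. Bozga et al. [3] obtain one without exploring the state space. They view each instance as a Petri net, and express in WS1S that a marking respects all its traps. Since traps do not always suffice, they add *1-invariants*, which state that a set of places holds exactly one token.

A 1-invariant is a very special linear equation. For a single net there is no reason to stop there: Gaussian elimination yields all *place invariants*, the weighted token counts that no transition changes. A parameterized system, however, has infinitely many nets. The weights can depend on $n$, and the markings that satisfy the invariants need not form a regular language. We study when all place invariants can be used nevertheless.

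***Our Contributions.*** The *linear check* asks whether the place invariants of every instance exclude its bad markings.

1. The linear check is decidable for WS1S properties of rotation-symmetric systems, with no bound on the weights (Theorem 2). Interactions may be broadcasts or may involve distant nodes. The check can be combined with traps and 1-invariants, and it proves properties that no regular inductive invariant proves.
2. For rings and pipelines without symmetry, one algorithm subsumes all integer place invariants with sublinear weights (Corollary 1). No sound procedure subsumes those with weights below $n$, or those with weights $-1,0,1$ on binary trees (Theorem 4).
3. On rings and pipelines, the interaction logic of [3] has three features: successor, order and broadcast. A fragment given by a set of features has an undecidable linear check exactly when it combines order with another feature (Corollary 2).

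**Comparison to related work.** The method of [3] has been extended to WS1S-definable nets [9], to inductive invariants with a bounded number of clauses [10], and to arbitrary regular abstraction frameworks [8]. On these models all three compute regular inductive invariants, so none verifies the example below. The counting abstraction of [6] folds a family of networks into finitely many Petri nets, and addresses coverability.

The closest algebraic work is that of Haddad and Couvreur [13] and of Couvreur and Martínez [7]. They compute generators of the place invariants for classes of coloured nets, including nets with a cyclic successor. Our description of invariants is in their spirit, but assumes only regularity and symmetry of the transitions. Hofman and Lasota [14] solve marking equations over ordered data for a given target, a setting related to our order-only fragment. To our knowledge, the linear check against a regular set of bad markings has not been studied.

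We borrow several techniques. Counting vectors supported in intervals comes from the trellis theory of codes [11]. The splitting in Theorem 3 is the controllable/autonomous decomposition of linear systems theory [19]. Automata with linear constraints on letter counts are the Parikh automata of [15], and linear Diophantine systems with one polynomial parameter are studied in [5]. Encoding Hilbert's tenth problem by iterated sums is familiar from knapsack problems in nilpotent groups [16].

***Running Example.*** A *track* $a$ is a component type with states *off* (initial) and *on*. Its ports $a^+$ and $a^-$ switch it on and off, and $a^0,a^1$ are loops at *off* and *on*. We write $|a|$ for the number of nodes at which $a$ is on.

Consider a ring with tracks $\mathit{job}$, $\mathit{batch}$ and $\mathit{tkt}$. A job is issued together with a ticket, and is served by consuming one. A batch is issued and served with a ticket at every node. Tickets travel along the ring:

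$$
\begin{array}{ll}
\mathit{job}^+(i)\wedge \mathit{tkt}^+(i), & \mathit{batch}^+(i)\wedge\forall k.\ \mathit{tkt}^+(k),\\
\mathit{job}^-(i)\wedge \mathit{tkt}^-(i), & \mathit{batch}^-(i)\wedge\forall k.\ \mathit{tkt}^-(k),\\
\mathit{tkt}^-(i)\wedge \mathit{tkt}^+(\mathrm{succ}(i)).
\end{array}
$$

A state is bad if it has a job but no ticket. Such states are excluded by the place invariant

$$|\mathit{job}|+n\,|\mathit{batch}|-|\mathit{tkt}|=0. \tag{1}$$

## 2 Parameterized Systems and Their Place Invariants

We recall the model of [3], with one successor function. Trees occur only in Theorem 4(c).

**Systems.** A *component type* is a finite automaton with an initial state, whose transitions carry distinct labels called *ports*. A *system* consists of finitely many component types and finitely many *clauses*

$$\varphi\ \wedge\ \bigwedge\nolimits_j \alpha_j(t_j)\ \wedge\ \bigwedge\nolimits_j \forall k.\ \psi_j\to\beta_j(k).$$

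Here $\alpha_j,\beta_j$ are ports, and the terms $t_j$ are built from variables by $\mathrm{succ}$. The *guards* $\varphi,\psi_j$ are conjunctions of atoms $t=t'$, $t\le t'$ and their negations. A system uses *successor* if $\mathrm{succ}$ occurs in it, *order* if $\le$ occurs, and *broadcast* if $\forall$ occurs.

The $n$-th instance, $n\ge2$, has a copy of each component type at each node $0,\dots,n-1$, and $\mathrm{succ}(i)=i+1\bmod n$. A valuation of the free variables of a clause that satisfies $\varphi$ requires a least set of pairs (port, node). Unless this set contains two different ports of one copy, it is an *interaction*, and executes all its transitions at once. The guard $\mathit{last}(i):=\mathrm{succ}(i)\le i$ holds only for $i=n-1$. Pipelines and rings with a leader are expressed with it.

**Petri nets.** Let $\Sigma$ be the set of all states of the component types. The $n$-th instance is a Petri net with places $\Sigma\times\{0,\dots,n-1\}$ and one transition per interaction. By a *marking* we mean one that marks exactly one state of each copy, and $m_0$ is the initial marking. We write a vector over the places as a word $y_0\cdots y_{n-1}$ with letters in $\mathbb Q^\Sigma$.

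The *effect* of a transition is its postset minus its preset, a word over $\{-1,0,1\}^\Sigma$. Let $E_n$ be the set of effects of the $n$-th instance, and $E=\bigcup_nE_n$. A *property* is given by a WS1S formula defining the *bad* markings.

We use three classical facts, all effective.

- A set of finite words is WS1S-definable iff it is regular.
- The letter-count vectors of a regular language form a *semilinear* set, that is, a finite union of *linear* sets $b+\mathbb Nv_1+\dots+\mathbb Nv_k$ [18].
- A set of integer vectors is semilinear iff it is definable in Presburger arithmetic [12].

Clauses translate into WS1S, so $E$ is effectively regular. We fix a nondeterministic automaton $\mathcal A$ for $E$, with $s\ge1$ states.

**Definition 1.** The space of *place invariants* of the $n$-th instance is
$$Y_n=\{y\in(\mathbb Q^\Sigma)^n \mid y\cdot e=0\text{ for all }e\in E_n\}.$$
A marking $m$ *satisfies* $y$ if $y\cdot(m-m_0)=0$. An invariant has *weights at most $B$* if its entries are integers of absolute value at most $B$. A family of invariants *proves* a property if every bad marking of every instance violates a member of the family. The *linear check* asks whether the family of all place invariants proves a given property.

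Reachable markings satisfy all place invariants, so the check is sound. It succeeds iff no bad marking solves the marking equation $m=m_0+\sum_{e\in E_n} x_ee$ over $\mathbb Q$.

*Remark.* The trap invariant and the 1-invariant of [3] are WS1S formulae. Conjoining them to the formula for the bad markings gives the combined check, so our positive results cover it too. Moreover, Theorems 1–3 use only that $E$ and the set of words $m-m_0$, with $m$ bad, are regular. They therefore also apply to the WS1S-definable nets of [9].

The running example needs both counting and large weights.

**Proposition 1.** *In the running example, every regular set of markings that contains the initial markings and is closed under firing contains a bad marking. Every integer place invariant of the $n$-th instance that excludes some marking has an entry of absolute value at least $n/2$.*

## 3 Local and Periodic Invariants

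We first show that two kinds of invariants can be handled in every system, whatever their weights.

**Definition 2.** Let $\ell,p\ge1$. A vector $y_0\cdots y_{n-1}$ is *$\ell$-local* if it vanishes outside at most $\ell$ cyclically consecutive nodes. It is *$(\ell,p)$-periodic* if $y_i=y_{i+p}$ whenever $\ell\le i$ and $i+p<n-\ell$.

Both classes grow when $\ell$ increases or $p$ is replaced by a multiple. For $n\le\ell$ every vector is $\ell$-local.

**Lemma 1.** *The words $v$ over $\{-1,0,1\}^\Sigma$, of length $n\ge\max(\ell,2)$, that are orthogonal to all $\ell$-local elements of $Y_n$ form an effectively regular language.*

Periodic invariants require counting. For $n\ge2\ell+p$, divide the nodes into $2\ell+p$ classes. Each of the first $\ell$ and last $\ell$ nodes forms its own class, and the others are grouped by their residue modulo $p$. Let $\mathit{fold}(v)$ be the tuple of the sums of $v$ over the classes.

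A vector $y$ is $(\ell,p)$-periodic iff it is constant on each class. In that case $y\cdot v=\bar y\cdot\mathit{fold}(v)$, where $\bar y$ lists its values. Hence $v$ is orthogonal to all $(\ell,p)$-periodic invariants iff

$$\mathit{fold}(v)\in\operatorname{span}_{\mathbb Q}\mathit{fold}(E_n). \tag{2}$$

This span varies with $n$, and equation (1) shows that (2) can multiply a count by $n$. But the counts are at most $n$. We can therefore read the resulting equations as additions in base $n$ with bounded carries.

**Lemma 2.** *Let $X\subseteq\mathbb N\times\mathbb Z^D$ be a semilinear set whose slices $X_n=\{c\mid(n,c)\in X\}$ are finite. Then*
$$\{(n,c)\in\mathbb N\times\mathbb Z^D\mid \|c\|_\infty\le n,\ c\in\operatorname{span}_{\mathbb Q}X_n\}$$
*is effectively semilinear.*

**Theorem 1.** *Given a system, a property and $\ell,p\ge1$, let $F$ be the set of all $n$ for which some bad marking of the $n$-th instance satisfies all $\ell$-local and all $(\ell,p)$-periodic place invariants. Then $F$ is effectively semilinear. In particular, its emptiness and finiteness are decidable.*

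## 4 Symmetric Systems

A system is *symmetric* if every $E_n$ is closed under the rotation $\rho(y_0y_1\cdots y_{n-1})=y_1\cdots y_{n-1}y_0$. Every system that does not use order is symmetric, since rotating the nodes preserves $\mathrm{succ}$ and equality. We show that Theorem 1 loses nothing for symmetric systems.

For a set $I$ of nodes, let $Y(I)$ consist of the elements of $Y_n$ that vanish outside $I$. In any system, the automaton $\mathcal A$ limits how many invariants need both sides of a cut.

**Lemma 3.** *For $0\le k\le n$, the subspace $Y([0,k))\oplus Y([k,n))$ has codimension at most $s$ in $Y_n$.*

Under symmetry, $\dim Y(I)$ is a convex function of the length of the interval $I$. Lemma 3 forces this function to be affine except near its ends, which means that local invariants account for all but $s$ dimensions. On the remaining space, $\rho$ is a rational matrix of finite order and bounded size, and so has bounded order.

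**Theorem 2.** *Let the system be symmetric and $n\ge2s+2$. Then $Y_n$ is spanned by its $(s+1)$-local elements and at most $s$ further invariants, each fixed by $\rho^k$ for some $1\le k\le2s^2$. Consequently, the linear check is decidable for symmetric systems.*

The theorem bounds periods, not weights: invariant (1) has period 1 and a weight $n$.

## 5 Systems without Symmetry

### 5.1 Sublinear Weights

Theorem 2 does not cover pipelines or rings with a leader, such as the alternating philosophers of [3]. There an invariant splits into local parts and a part that obeys a fixed linear recurrence away from the ends. Integer solutions of such a recurrence are either periodic or large.

**Lemma 4.** *Given $f=\sum_{j=0}^kf_jx^j\in\mathbb Q[x]$ with $f_0f_k\ne0$, one can compute $P,M_0\ge1$ and a rational $\eta>0$ with the following property. If $M\ge M_0$, and integers $z_0,\dots,z_{M-1}$ of absolute value at most $\eta M$ satisfy $\sum_jf_jz_{i+j}=0$ for $0\le i<M-k$, then $z$ has period $P$.*

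**Theorem 3.** *For every system one can compute $\ell,p$ and a rational $\varepsilon>0$ such that, for all $n$, every $y\in Y_n$ with weights at most $\varepsilon n$ is a sum of $\ell$-local place invariants and one $(\ell,p)$-periodic place invariant.*

A *sound procedure* is a program, not necessarily terminating, that reads a system and a property, and accepts only if no instance reaches a bad marking.

**Corollary 1.** *There is a sound procedure that always terminates, and accepts whenever the property is proved by the place invariants with weights at most $B(n)$, for some function $B(n)=o(n)$. The function $B$ is not part of the input.*

### 5.2 Linear Weights

Without symmetry, an invariant can give weight $i$ to node $i$. On a track that is on at exactly the first $x$ nodes, these weights add up to $\binom x2$. This suffices to encode Diophantine equations.

In part (c) below, as in [3], the nodes of an instance form a finite prefix-closed subset of $\{0,1\}^*$ and $\le$ is the prefix order. The node $\mathrm{succ}_j(w)$ is $wj$ if that node exists, and the root otherwise.

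**Theorem 4.** *For each of the following classes, no sound procedure accepts all its members.*

- *(a) Systems without broadcast, whose clauses mention only $i$ and $\mathrm{succ}(i)$ and have no guards besides $\mathit{last}(i)$ and $\neg\mathit{last}(i)$, and whose deadlock freedom is proved by the place invariants with weights at most $n-1$.*
- *(b) Systems without successor whose deadlock freedom is proved by the place invariants with weights at most $n-1$.*
- *(c) Systems on binary trees, with a WS2S property proved by the place invariants with weights at most $1$.*

*Moreover, for each of these three kinds of systems and properties the linear check is undecidable, alone or combined with traps and 1-invariants.*

Thus no sound proof system with mechanically checkable proofs captures the place invariants of rings with a leader.

### 5.3 Fragments of the Interaction Logic

One combination of features remains.

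**Proposition 2.** *If a system uses neither successor nor broadcast, and each clause has at most $h\ge1$ variables, then $Y_n$ is spanned by $1$-local and $(h,1)$-periodic place invariants.*

**Corollary 2.** *For the fragments with one successor function, and WS1S properties, the status of the linear check is as follows.*

| Features allowed | Linear check | By |
|---|---|---|
| any set without order | decidable | Theorem 2 |
| order only | decidable | Proposition 2, Theorem 1 |
| at least order and successor | undecidable | Theorem 4(a) |
| at least order and broadcast | undecidable | Theorem 4(b) |

## 6 Conclusions

On symmetric rings, the method of [3] can be strengthened with every place invariant and remain decidable, although the resulting invariant need not be regular. On other rings and on pipelines one can go as far as sublinear integer weights, but not to linear ones. A leader thus makes no difference to the decidability of the trap check, but destroys that of the linear check.

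We have not implemented the procedures or determined their complexity. We also leave open what happens on symmetric rings when the marking equation is solved over the integers or the nonnegative rationals.

## A Proofs from Section 2

**Proof of Proposition 1.** Let $J$ denote a node holding only a job, and $T$ a node holding only a ticket. The marking $J^kT^k$ is reachable: issue jobs at the first $k$ nodes, then advance the tickets, the foremost first. By pumping, a regular set containing all these markings contains $J^{k+c}T^k$ for some $k$ and some $c>0$. From there, move the tickets one by one around the ring to a job, and serve it. This leaves $c$ jobs and no ticket.

For an integer invariant $y$, let $\delta_a(i)$ be the weight of *on* minus the weight of *off*, for track $a$ at node $i$. Moving tickets forces $\delta_{\mathit{tkt}}$ to be a constant $-\tau$, with $\tau\in\mathbb Z$. The other clauses give $\delta_{\mathit{job}}=\tau$ and $\delta_{\mathit{batch}}=n\tau$. So $y\cdot(m-m_0)$ is $\tau$ times the left side of (1). If $y$ excludes a marking, then $\tau\neq0$, and two entries of $y$ differ by at least $n$. ∎

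## B Proofs from Section 3

**Proof of Lemma 1.** Write $v|_i$ for the word $v_i\cdots v_{i+\ell-1}$, with indices modulo $n$. A vector supported in this window is an invariant iff it is orthogonal to all $e|_i$, for $e\in E_n$. So the condition on $v$ is that $v|_i\in\operatorname{span}\{e|_i\mid e\in E_n\}$ for all $i$. Equivalently,

$$\forall i.\ \bigvee_{W,u}\Big(v|_i=u\ \wedge\ \bigwedge_{w\in W}\exists e\in E_n.\ e|_i=w\Big).$$

Here $W$ ranges over the sets of words of length $\ell$ over $\{-1,0,1\}^\Sigma$, and $u$ over such words in the span of $W$. The disjunction is finite and $E$ is regular, so the condition is expressible in WS1S. ∎

**Proof of Lemma 2.** For each single $n$ there are finitely many candidates $c$, and each can be tested. We may therefore assume that $n\ge2$ exceeds any computable bound.

*Step 1: generators of the span.* Consider one linear set $(n_0,c_0)+\sum_{j=1}^k\mathbb N(n_j,c_j)$ of $X$, with zero periods removed. Slices are finite, so $n_j>0$ for $j\geq 1$. If $k=0$, the set contributes nothing for large $n$. Otherwise let $g=\gcd(n_1,\dots,n_k)$. The slice at $n$ is empty unless $g\mid n-n_0$. If $g\mid n-n_0$ and $n$ is large, we claim that the slice has the same span as the vectors

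$$u(n)=c_0+\tfrac{n-n_0}{n_1}\,c_1,\qquad d_j=n_1c_j-n_jc_1\quad(2\le j\le k).$$

An element $c_0+\sum_jx_jc_j$ of the slice satisfies $\sum_jx_jn_j=n-n_0$, and so equals $u(n)+\sum_{j\ge2}(x_j/n_1)\,d_j$. Conversely, every multiple of $g$ above a computable bound is a nonnegative integer combination of $n_1,\dots,n_k$. So for large $n$ there is a solution with $x_1\ge\max_{j\ge1} n_j$. Replacing $(x_1,x_j)$ by $(x_1-n_j,x_j+n_1)$ gives another element of the slice, which differs from the first by $d_j$. Hence all $d_j$, and then $u(n)$, lie in the span of the slice.

*Step 2: equations for the span.* Fix the residue of $n$ modulo the product of the numbers $g$. By Step 1, $\operatorname{span}X_n$ is the column space of $A(n)$, for a computable matrix $A$ over $\mathbb Q[x]$. Compute a matrix $B$ over $\mathbb Z[x]$ whose rows form a basis of the left kernel of $A$ over $\mathbb Q(x)$. Choose a largest nonvanishing minor of each matrix. For $n$ beyond their roots, both matrices keep their rank at $x=n$. Then $c\in\operatorname{span}X_n$ iff $B(n)c=0$.

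*Step 3: carries.* Each row of $B(n)c=0$ has the form $\sum_{j=0}^hn^j\lambda_j(c)=0$, with integer linear forms $\lambda_j$. This holds iff there are integers $\gamma_0,\dots,\gamma_{h+1}$ with

$$\gamma_0=\gamma_{h+1}=0,\qquad\lambda_j(c)+\gamma_j=n\gamma_{j+1}\quad(0\le j\le h). \tag{3}$$

For "if", multiply by $n^j$ and add. For "only if", take $\gamma_j=-\sum_{i\ge j}n^{i-j}\lambda_i(c)$.

Choose $K$ with $|\lambda_j(c)|\le Kn$ whenever $\|c\|_\infty\le n$. Then (3) gives $|\gamma_{j+1}|\le K+|\gamma_j|/2$, so $|\gamma_j|\le2K$ for all $j$. For each of the finitely many choices of the $\gamma_j$, condition (3) is linear in $(n,c)$. This yields a Presburger formula. ∎

**Proof of Theorem 1.** Membership of a single $n$ in $F$ is decidable by linear algebra, so consider only lengths $n\ge2\ell+p$. Let $G$ be the set of words $m-m_0$, where $m$ is bad and satisfies all $\ell$-local invariants. By Lemma 1, $G$ is effectively regular.

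An automaton can label each position with its class. So, by Parikh's theorem, the sets $\{(|e|,\mathit{fold}(e))\mid e\in E\}$ and $\{(|v|,\mathit{fold}(v))\mid v\in G\}$ are effectively semilinear. Apply Lemma 2 to the first set, intersect the result with the second, and project onto $n$. Since $\|\mathit{fold}(v)\|_\infty\le|v|$, condition (2) shows that this gives $F$. ∎

## C Proofs from Section 4

**Proof of Lemma 3.** Write $y=y'y''$ with $|y'|=k$. Consider the states $q$ that occur after $k$ letters in an accepting run of $\mathcal A$ of length $n$. For each, fix a word $u_q$ of length $k$ leading to $q$ from an initial state. The linear map $y\mapsto(y'\cdot u_q)_q$ on $Y_n$ has rank at most $s$.

Let $y$ be in its kernel, and let $uv\in E_n$, with $|u|=k$, be accepted through $q$. Then $u_qv\in E_n$, so $y''\cdot v=-y'\cdot u_q=0$. Hence also $y'\cdot u=0$. So $y'$ and $y''$, padded with zeros, are both invariants. ∎

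**Proof of Theorem 2.** The rotation $\rho$ is orthogonal and permutes $E_n$, so it preserves $Y_n$. Hence $\dim Y(I)$ has the same value $g(k)$ for all intervals $I$ of length $k$. Put $r_k=g(k+1)-g(k)$ for $0\le k<n$.

For $1\le k<n$, the spaces $Y([0,k))$ and $Y([1,k+1))$ lie in $Y([0,k+1))$ and intersect in $Y([1,k))$. Therefore $r_k\ge r_{k-1}$, and

$$r_k=r_{k-1}\quad\Longrightarrow\quad Y([0,k+1))=Y([0,k))+Y([1,k+1)). \tag{4}$$

Lemma 3, at the cut $s+1$, gives

$$s\ \ge\ g(n)-g(n-s-1)-g(s+1)\ =\ \sum_{j=0}^{s}(r_{n-1-j}-r_j)\ \ge\ (s+1)(r_{n-1-s}-r_s).$$

The last factor is a nonnegative integer, so it is zero. Thus $r_s=\dots=r_{n-1-s}$.

Let $L$ be the span of the $(s+1)$-local invariants. By (4), its rotations, and induction on the length, $Y(I)\subseteq L$ for every interval $I$ of length at most $n-s$. Lemma 3, now at the cut $s$, shows that $L$ has codimension at most $s$ in $Y_n$.

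Since $\rho$ preserves $L$, it preserves the orthogonal complement $Z$ of $L$ in $Y_n$. This is a rational space of dimension at most $s$. As $\rho^n=1$, the space $Z$ is the direct sum of the kernels of $\Phi_k(\rho)$ on $Z$, for the cyclotomic polynomials $\Phi_k$ with $k\mid n$. A nonzero kernel requires $\deg\Phi_k\le s$, and the standard bound $\deg\Phi_k\ge\sqrt{k/2}$ then gives $k\le2s^2$. The elements of that kernel are fixed by $\rho^k$. Bases of these kernels supply the further invariants.

Finally, take $\ell=2s+1$ and $p=(2s^2)!$. For every $n$, including $n\le\ell$, the space $Y_n$ is spanned by $\ell$-local and $(\ell,p)$-periodic invariants. So the linear check succeeds iff the set $F$ of Theorem 1 is empty. ∎

## D Proofs from Section 5

Let $\sigma$ be the shift of sequences indexed by $\mathbb Z$, so that $(\sigma z)_i=z_{i+1}$.

**Proof of Lemma 4.** If $k=0$ then $z=0$, so let $k\ge1$. Let $P$ be the least common multiple of the orders of the roots of unity among the roots of $f$, and put $\eta=1/(4kP)$. For $M\ge k$, extend $z$ to the unique rational solution of $f(\sigma)z=0$ on $\mathbb Z$. Its minimal polynomial $f_z$ divides $f$, and is the same over $\mathbb Q$ and over $\mathbb C$.

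We use the absolute logarithmic Weil height $\mathrm{ht}$ [2, §1.5]. It equals $\log\max(1,|a|)$ on integers $a$. It satisfies $\mathrm{ht}(\xi^j)=|j|\,\mathrm{ht}(\xi)$, is subadditive on products, and is subadditive on sums of two terms up to $\log2$. By Kronecker's theorem, it is positive on every nonzero algebraic number that is not a root of unity.

Suppose that a root $\xi$ of $f_z$ is not a root of unity. Put $h=f_z/(x-\xi)$ and $w=h(\sigma)z$. Then $w\ne0$ and $w_{i+1}=\xi w_i$, with $\xi\neq0$. Both $w_0$ and $w_{M-k}$ are combinations, with the coefficients of $h$, of at most $k$ integers bounded by $M$. Hence

$$(M-k)\,\mathrm{ht}(\xi)=\mathrm{ht}(w_{M-k}/w_0)=O(\log M).$$

There are finitely many candidates for $(f_z,\xi)$, all computable. So this is impossible above a computable value of $M$.

Thus $f_z$ divides $(x^P-1)^k$, and $z$ is a polynomial of degree less than $k$ on each residue class modulo $P$. If one of these polynomials is not constant, then $z_0,\dots,z_{M-1}$ take at least $\lfloor M/P\rfloor/k$ distinct values. For large $M$ this exceeds $2\eta M+1$, which bounds the number of integers available. ∎

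**Proof of Theorem 3.** *Step 1: a recurrence independent of $n$.* Let $\mathit{Pre}_i$ be the set of states of $\mathcal A$ reached from an initial state by a word of length $i$. Let $\mathit{Suf}_i$ be the set of states from which a word of length $i$ is accepted. Each sequence arises by iterating a map on sets of states. So we can compute $b\ge1$ with $\mathit{Pre}_{i+b}=\mathit{Pre}_i$ and $\mathit{Suf}_{i+b}=\mathit{Suf}_i$ for all $i\ge b$.

It suffices to treat $n=(N+2)b+r$ for one fixed $0\le r<b$ and all $N$ above a computable bound. The constants for different $r$ can be merged, and small $n$ are covered by increasing $\ell$.

For $0\le k\le N$, *cut $k$* lies after $(k+1)b$ letters. At every cut, the states that occur in accepting runs of length $n$ form the same set $Q=\mathit{Pre}_b\cap\mathit{Suf}_{b+r}$. An *edge* is a triple $(q,u,q')$ such that $q,q'\in Q$, $|u|=b$, and $u$ leads from $q$ to $q'$. Let $y[k]\in\mathbb Q^D$, where $D=b|\Sigma|$, be the block of $y$ between cuts $k$ and $k+1$. For $\pi[k]\in\mathbb Q^Q$, consider the equations

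$$\pi[k+1](q')-\pi[k](q)=y[k]\cdot u\qquad\text{for all edges }(q,u,q'). \tag{5}$$

They have two properties.

- (i) Every $y\in Y_n$ satisfies (5) for $0\le k<N$, with a suitable $\pi$. Define $\pi[k](q)$ as the product of the prefix of $y$ before cut $k$ with any word of that length leading to $q$. All these words have a common accepted continuation to length $n$, so the choice does not matter.
- (ii) Suppose that $(\pi,y)$ satisfies (5) for all $k\in\mathbb Z$ and vanishes outside $1\le k\le N-1$. Then the vector with blocks $y[k]$, and zeros elsewhere, belongs to $Y_n$. Indeed, its product with an effect telescopes to zero along an accepting run.

*Step 2: a change of coordinates.* Write (5) as $R(\pi,y)=0$, where $R$ is a matrix over the Euclidean ring $\Lambda=\mathbb Q[\sigma,\sigma^{-1}]$. Let $K\subseteq\Lambda^Q\times\Lambda^D$ be the kernel of $R$, and let $K'$ be its projection to $\Lambda^D$.

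The Smith normal form gives a basis $U_1,\dots,U_D$ of $\Lambda^D$ and nonzero $g_1,\dots,g_c\in\Lambda$ such that $g_1U_1,\dots,g_cU_c$ is a basis of $K'$. For $j\le c$, choose $V_j\in K$ projecting to $g_jU_j$. Let $H_1,\dots,H_D$ be the rows of the inverse of the matrix with columns $U_j$.

For $j>c$, the row $(0,H_j)$ vanishes on $K$, and hence on the kernel of $R$ over the field $\mathbb Q(\sigma)$. So it lies in the row space of $R$ over that field. Clearing denominators gives a polynomial $f$ with $f(0)\neq0$, and rows $T_j$ over $\Lambda$, such that

$$f(\sigma)\,(0,H_j)=T_jR\qquad(j>c). \tag{6}$$

All these objects are computable and independent of $N$.

*Step 3: the decomposition.* Let $y\in Y_n$ have weights at most $\varepsilon n$. Take $\pi$ from (i), and extend the sequences $\pi[k]$ and $y[k]$ to $\mathbb Z$ by zeros. Put $z_j=H_jy$, so that $y=\sum_jU_jz_j$. Say that a statement holds *in the bulk* if it holds on the indices $C\le k\le N-C$. Here $C$ is computable and independent of $N,y,\varepsilon$, and may increase from one use to the next.

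Let $j>c$. By (i) and (6), $f(\sigma)z_j=0$ in the bulk. A fixed nonzero multiple of $z_j$ has integer entries bounded by $C\varepsilon n$, and for large $N$ the bulk has length at least $n/(2b)$. Take $P,\eta$ from Lemma 4 and choose $\varepsilon=\eta/(2bC)$. Then $z_j$ has period $P$ in the bulk.

Let $j\le c$. Since $g_j\ne0$, the recurrence $g_jw_j=z_j$ has a rational solution $w_j$ on $\mathbb Z$. Let $w'_j$ agree with $w_j$ on $[C,N-C]$ and vanish elsewhere. Split $w'_j$ into sequences $\delta$ with one nonzero entry each. Every $V_j\delta$ solves (5) on $\mathbb Z$ and has support of bounded width. For a large enough $C$, this support lies in $[1,N-1]$. By (ii),

$$y'=\sum\nolimits_{j\le c}g_jU_jw'_j$$

is therefore a sum of $\ell$-local invariants, for a computable $\ell$. In the bulk, $y-y'=\sum_{j>c}U_jz_j$, which has a period of $P$ blocks. After increasing $\ell$, the invariant $y-y'$ is $(\ell,bP)$-periodic. ∎

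**Proof of Corollary 1.** Compute $\ell,p,\varepsilon$ by Theorem 3 and $F$ by Theorem 1. If $F$ is infinite, reject. Otherwise accept iff, for each $n\in F$, every bad marking of the $n$-th instance violates some element of $Y_n$. This procedure terminates and is sound.

Suppose that weights $B(n)=o(n)$ suffice. For all large $n$ we have $B(n)\le\varepsilon n$, so $n\notin F$ by Theorem 3. Thus $F$ is finite, and the remaining tests succeed. ∎

**Proof of Theorem 4.** Let $\Delta$ be a finite set of constraints over $\mathbb N$ of the forms
$$x+y=z,\qquad z=\tbinom x2,\qquad x\ge1.$$
The constraints $x\ge1$, $z=\binom x2$, $z+z=z$ force $x=1$, and $\binom{x+y}2=\binom x2+\binom y2+xy$ defines products. Solvability of polynomial equations over $\mathbb N$ is undecidable [17], and so solvability of $\Delta$ is undecidable too. The solvable $\Delta$ are recursively enumerable, so the unsolvable ones are not.

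In each case we compute from $\Delta$ a system and a property with two guarantees. If $\Delta$ is solvable, a bad marking is reachable. Otherwise, invariants with the stated weights prove the property. All claims of the theorem follow from this.

*Construction for (a) and (b).* Take a separate track for each *occurrence* of a variable in $\Delta$, and a further track $\mathit{stop}$ with the clause $\mathit{stop}^+(i)$. The *working clauses* are listed below. Each also contains $\mathit{stop}^0(i)$, which we leave implicit.

In case (a), let $\mathit{move}(c)$ consist of $c^-(i)\wedge c^+(\mathrm{succ}(i))$ and $c^+(i)\wedge c^-(\mathrm{succ}(i))$. In case (b), let it be $c^-(i)\wedge c^+(j)$. Either version preserves $|c|$ and allows every rearrangement of the tokens of $c$.

- For $x\ge1$, with track $a$, take $a^+(i)$.
- For $x+y=z$, with tracks $a,b,c$, take $a^+(i)\wedge c^+(i)$, $\ b^+(i)\wedge c^+(i)$ and $\mathit{move}(c)$.
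- For $z=\binom x2$, with track $a$ for $x$ and $c$ for $z$, take $\mathit{move}(c)$ and:
  - in (a), $\mathit{last}(i)\wedge a^+(\mathrm{succ}(i))$ and $\neg\mathit{last}(i)\wedge a^-(i)\wedge a^+(\mathrm{succ}(i))\wedge c^+(i)$;
  - in (b), $a^+(i)\wedge\forall k.\ k<i\to c^+(k)$.

Finally, add the following clauses, whose effect is zero.

| For | Case (a) | Case (b) |
|---|---|---|
| distinct tracks $a,b$ of one variable | $a^1(i)\wedge b^0(i)$ | $a^1(i)\wedge b^0(i)$ |
| each track $a$ | $\neg\mathit{last}(i)\wedge a^0(i)\wedge a^1(\mathrm{succ}(i))$ | $i<j\wedge a^0(i)\wedge a^1(j)$ |
| the track $a$ of a constraint $x\ge1$ | $\mathit{last}(i)\wedge a^0(\mathrm{succ}(i))$ | $\forall k.\ a^0(k)$ |

Say that a marking *encodes* a valuation $\nu$ if every track of each variable $x$ is on at exactly the first $\nu(x)$ nodes, and $\nu$ satisfies the constraints $x\ge1$. By construction, a marking is a deadlock iff $\mathit{stop}$ is on everywhere and the marking encodes a valuation.

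*Invariants.* Let $\langle a\rangle$ be the sum of the nodes at which $a$ is on. Every clause preserves $|a|+|b|-|c|$ for each sum constraint, and $\langle a\rangle-|c|$ for each binomial constraint. These are place invariants with weights at most $n-1$ and initial value zero. In a marking that encodes $\nu$, a track $a$ of $x$ has $|a|=\nu(x)$ and $\langle a\rangle=\binom{\nu(x)}2$. So a deadlock that satisfies these invariants yields a solution of $\Delta$.

*Reachability.* Let $\nu$ be a solution, and take $n\ge2\max\nu+2$. The constraints use disjoint tracks, so we treat them one at a time. Before each step that switches $c$ on at some nodes, we clear these nodes by $\mathit{move}(c)$. There is always room, because $|c|\le\nu(z)$ throughout and at most $\max\nu$ nodes must be cleared.

For the binomial constraint in case (a), take $j=\nu(x)-1,\dots,0$ in turn, create a token of $a$ at node 0, and push it to node $j$. In all other cases, fire the clause containing $a^+(i)$ for each $i<\nu(x)$, and likewise for $b$ in a sum. If the constraint has a track $c$, it now holds $\nu(z)$ tokens, which we move to the first nodes. Switching $\mathit{stop}$ on everywhere gives a deadlock.

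*Construction for (c).* A *comb* is a tree contained in $0^*1^*$. Its *spine* consists of the nodes $0^j$, and its $j$-th *tooth* of the nodes in $0^j1^*$. Call a marking bad if the tree is a comb and the marking encodes a valuation, where the first $\nu(x)$ nodes are now $0^j$ for $j<\nu(x)$. This is expressible in WS2S.

Use the working clauses of (b), without $\mathit{stop}$. For each binomial constraint add a track $d$, and replace the broadcast clause by

$$a^+(i)\wedge(\forall k.\ \psi\to c^+(k))\wedge(\forall k.\ \psi\to d^+(k)),\qquad i<\mathrm{succ}_1(i)\wedge d^-(i)\wedge d^+(\mathrm{succ}_1(i)),$$

where $\psi$ is $k<\mathrm{succ}_0(k)\le i$. On a comb, if $i$ lies in tooth $j$, then $\psi$ selects the first $j$ spine nodes. The second clause moves tokens of $d$ within their tooth.

Let $|a|_j$ count the tokens of $a$ in tooth $j$, with value zero if that tooth is absent. On a comb we obtain the place invariants

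$$|d|_j-|d|_{j+1}-|a|_{j+1}=0\quad(j\ge0),\qquad|c|-|d|=0.$$

Their weights, like those for the sum constraints, are at most 1. Together they imply $|c|=\sum_jj\,|a|_j$. So a bad marking that satisfies all these invariants yields a solution of $\Delta$.

Conversely, given a solution $\nu$, take a comb whose spine and teeth each have $2\max\nu+2$ nodes. Repeat the run of case (b) on the spine, and push the tokens of $d$ down their teeth after each broadcast. Each tooth receives at most $\nu(x)$ tokens, so there is room. The run ends in a bad marking. ∎

**Proof of Proposition 2.** Whether a valuation gives an interaction, and which letters its effect has, depends only on the relative order of the variables. So there is a finite set of tuples $(d_1,\dots,d_r)$ of vectors in $\mathbb Q^\Sigma$, with $r\le h$, that generates $E_n$ as follows: place one tuple at arbitrary nodes $i_1<\dots<i_r$, and put zeros elsewhere.

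Let $y\in Y_n$ and $h\le i<n-h-1$. Any $d_j$ can be placed at $i$ or at $i+1$ while the rest of its tuple stays fixed. Hence $y_i\cdot d_j=y_{i+1}\cdot d_j$.

So, for $h\le i<n-h$, the difference $y_i-y_h$ is orthogonal to every letter of every effect. Placed at node $i$, with zeros elsewhere, it is a 1-local invariant. Subtracting all these invariants from $y$ leaves an $(h,1)$-periodic one. ∎
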